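\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\inv}{inv}

\title{Complex Nodes with Subpolynomial Condition Number for\\
Multivariate Polynomial Interpolation of Fixed Degree}
\author{Claude}
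\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation by polynomials of total degree at most $n$ in $m$ variables
leads to a square \emph{Vandermonde matrix} of order $N=\binom{m+n}{n}$.
We fix $n\geq2$ and ask how fast its condition number must grow with $m$.
We show that for every $m$ there are $N$ complex nodes in the unit polydisc
with condition number $m^{o(1)}$. No oversampling or row scaling is used.
Neither real nodes nor the classical construction along hyperplanes can
achieve this. Real nodes force a condition number of order at least
$m^{\lfloor n/2\rfloor/2}$, which is sharp for $n=2$. Nodes obtained by
recursive hyperplane decomposition, real or complex, force order at least
$m^{(n-1)/4}$. The construction splits the variables into blocks, recurses on
randomly rotated subspaces, and recovers the sensitive coefficients by
averaging. All constants depend on $n$.
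\end{abstract}

\section{Introduction}

A polynomial of degree at most $n$ in $m$ variables has
$N=N(m,n)=\binom{m+n}{n}$ coefficients. Its values on a set $P$ of $N$ nodes
are obtained from the coefficients by the \emph{multivariate Vandermonde
matrix}
\[
V_{m,n}(P)=\big(p^\alpha\big)_{p\in P,\ |\alpha|\leq n}\,.
\]
The set $P$ is called \emph{generic} if this matrix is regular. The
\emph{polynomial interpolation problem} (PIP) consists of choosing such a set
and recovering the coefficients from the values. Its sensitivity to errors in
the values is measured by the spectral condition number
$\cond V=\|V\|\,\|V^{-1}\|$.

Hecht, Cheeseman, Hoffmann and Sbalzarini \cite{HCHS} solve the PIP in
$\Oc(N^2)$ time. They place $N(m-1,n)$ nodes on a hyperplane and $N(m,n-1)$
nodes off it, and treat both parts recursively. In \cite[Section~3]{HCHS} they
ask for nodes that make the inversion of $V_{m,n}(P)$ stable. In
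\cite[Section~9]{HCHS} they follow the condition number of their nodes for
$n=3$ and $m=2,\dots,35$, observe a growth that appears polynomial, and state
the bound $N^2$. This experiment keeps the degree fixed and increases the
dimension. It leaves open whether the growth belongs to the problem or to the
nodes.

\begin{problem}\label{prob}
Fix $n\geq2$. Must $\cond V_{m,n}(P)$ grow like a power of $m$ for every choice
of $P$? If not, what is lost by taking real nodes, or by constructing them
along hyperplanes?
\end{problem}

The cases $m=1$ and $n=1$ are well understood. For $m=1$ the roots of unity
give condition number $1$, whereas real nodes force exponential growth in $n$
\cite{Beck}. It is therefore natural to admit complex nodes in
Problem~\ref{prob}. For $n=1$ a suitably scaled regular simplex gives condition
number $1$, and by Dong and Rudelson \cite{DR} a bounded condition number is
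possible even with nodes in $\{\pm1\}^m$. The dependence of Lebesgue constants
on $m$ has also been studied for $n=1$ \cite{Bos,Nev}. The multivariate
estimates in \cite{FY,KNS} concern rectangular matrices whose degree is large
in terms of the number or separation of the nodes. The hyperplane construction
goes back to Berzolari and Radon, see \cite{CS}, and has been extended to
downward closed polynomial spaces \cite{Hetal}.

For fixed $n\geq2$ the difficulty is that the matrix must be square. The sets
with distinct $n$-fold sums of Bose and Chowla \cite{BC} give $\Oc(N)$ points
of the torus on which the monomials are orthogonal. Selecting $N$ of them by the
maximal volume principle \cite{GTZ} guarantees a condition number $\Oc(N)$. Even
a selection bound of the strength conjectured in \cite{GTZ} for real matrices,
see \cite{SP} for recent progress, would give only $\Oc(\sqrt N)$. Moreover, a
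random matrix with $N$ columns and independent identically distributed
subgaussian entries needs exponentially many rows before it is likely to contain
a square submatrix of order $N$ with bounded condition number \cite{DR}. We know
of no earlier bound for Problem~\ref{prob} that is smaller than a fixed power of
$m$, for any $n\geq2$.

Here we show that no power of $m$ is necessary for complex nodes, and that each
of the two restrictions in Problem~\ref{prob} forces one.

\subsection{Outline}
Section~\ref{sec:main} states the results, and section~\ref{sec:forms} passes to
homogeneous polynomials. The special cases of real nodes and of nodes on
hyperplanes are treated in section~\ref{sec:special}. In
section~\ref{sec:multi} we introduce random rotations and solve the multilinear
problem. In section~\ref{sec:decomp} we decompose the general problem and prove
the main theorem. Section~\ref{sec:alg} bounds the cost of interpolation on the
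resulting nodes, and section~\ref{sec:conc} discusses what remains open.

\section{Main Result}\label{sec:main}

Throughout, $n\geq2$ is fixed. The letters $C,c$ denote positive constants that
depend only on $n$ and may change from line to line.

\begin{theorem}[Main Result]\label{thm:main}
For every $m\geq2$ there is a generic set $P\subseteq\C^m$ of $N(m,n)$ nodes in
the closed unit polydisc such that
\[
\cond V_{m,n}(P)\leq\exp\big(C(\log m)^{1-2^{-n-1}}\big)=m^{o(1)}\,.
\]
\end{theorem}

Let $A\subseteq\C^m$ be an affine subspace of dimension $j$. If $j=0$ or $k=0$,
we call $P\subseteq A$ \emph{$k$-decomposable in $A$} when it is a single point.
Otherwise we require a hyperplane $H$ of $A$ such that $P\cap H$ is
$k$-decomposable in $H$ and $P\setminus H$ is $(k-1)$-decomposable in $A$. Such
a set has $N(j,k)$ elements. The hyperplanes need not be parallel or orthogonal,
so the definition covers the recursive construction of
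\cite[Sections~7 and~8]{HCHS} with any choice of hyperplanes and of generic
nodes for the linear and one-dimensional sub-problems.

\begin{theorem}\label{thm:lower}
Let $m\geq1$ and let $P\subseteq\C^m$ be generic.
\begin{enumerate}
\item[i)] If $P\subseteq\R^m$, then
$\cond V_{m,n}(P)\geq(m+1)^{\lfloor n/2\rfloor/2}/n!$. For $n=2$ the order
$\sqrt m$ is attained by suitable real nodes.
\item[ii)] If $P$ is $n$-decomposable in $\C^m$, then
$\cond V_{m,n}(P)\geq c\,m^{(n-1)/4}$.
\end{enumerate}
\end{theorem}

In the cubic case tested in \cite{HCHS}, either restriction alone thus forces
growth of order at least $\sqrt m$.

\section{Systems of Forms}\label{sec:forms}

All direct sums below are orthogonal. For a finite-dimensional Hermitian space
$E$, let $\Hc(E)$ be the space of \emph{forms}, i.e., homogeneous polynomials of
degree $n$ on $E$. Each form can be written as
$Q(x)=\widetilde Q(x^{\otimes n})$ with a unique symmetric functional
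$\widetilde Q$ on $E^{\otimes n}$. We use the \emph{Bombieri norm}
$\|Q\|=\|\widetilde Q\|$, see \cite{BBEM}. If $Q=\sum c_\alpha x^\alpha$ in
orthonormal coordinates, then
\begin{equation}\label{eq:norm}
\|Q\|^2=\sum_\alpha\frac{\alpha!}{n!}|c_\alpha|^2
=\dim\Hc(E)\int_{|x|=1}|Q(x)|^2\,dx\,,
\end{equation}
where the sphere has measure $1$. In particular, $\|Q\|$ and the Euclidean norm
of the coefficients differ by a factor of at most $\sqrt{n!}$. Evaluation at $x$
has norm $|x|^n$, and $\|Q\circ J\|\leq\|J\|^n\|Q\|$ for linear maps $J$. Since
symmetrization is an orthogonal projection, any functional $\varphi$ on
$E^{\otimes n}$ defines a form $\varphi(x^{\otimes n})$ of norm at most
$\|\varphi\|$.

A \emph{shape} is a tuple $\mu=(\mu_1,\dots,\mu_r)$ of positive integers with
sum $n$. For $E=E_1\oplus\dots\oplus E_r$ let $\Hc_\mu(E)\subseteq\Hc(E)$
consist of the forms that are homogeneous of degree $\mu_a$ in $E_a$ for every
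$a$. We say that $E$ has \emph{scale} $D$, a positive integer, if
$D\leq\dim E_a\leq2D$ for all $a$. The group $S_\mu=\prod_aS_{\mu_a}$ permutes
the factors of $E^{\otimes\mu}=\bigotimes_aE_a^{\otimes\mu_a}$. Every
$Q\in\Hc_\mu(E)$ comes from a unique $S_\mu$-invariant functional $\varphi$ on
$E^{\otimes\mu}$:
\begin{equation}\label{eq:tensor}
Q(y)=\varphi\Big(\bigotimes_ay_a^{\otimes\mu_a}\Big)\,,\qquad
\|\varphi\|^2=\frac{n!}{\mu_1!\cdots\mu_r!}\,\|Q\|^2\,.
\end{equation}

\begin{definition}
For a finite family $X$ of points of $E$ put
\[
\|Q\|_X^2=\sum_{x\in X}|Q(x)|^2\,,\qquad
\ev(X)=\sup_{0\neq Q\in\Hc(E)}\frac{\|Q\|_X}{\|Q\|}\,.
\]
We call $X$ a \emph{$\mu$-system} if it lies in the closed unit ball, has
exactly $\dim\Hc_\mu(E)$ members, and
\[
\inv(X)=\sup_{0\neq Q\in\Hc_\mu(E)}\frac{\|Q\|}{\|Q\|_X}<\infty\,.
\]
\end{definition}

Note that $\ev(X)$ refers to all forms, whatever their shape. This will control
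the influence of one sub-problem on another. Both quantities are invariant under
the group $\prod_aU(E_a)$, whose elements we call \emph{rotations}.

The recursion starts from the classical Fekete points.

\begin{lemma}\label{lem:fekete}
There is a $\mu$-system $X$ in $E$ with $\ev(X),\inv(X)\leq\dim\Hc(E)$.
\end{lemma}

\begin{proof}
Choose $X$ in the closed unit ball so as to maximize the modulus of the
Vandermonde determinant of $\Hc_\mu(E)$. By Cramer's rule the Lagrange forms are
bounded by $1$ on the ball. By \eqref{eq:norm} their squared norms are at most
$\dim\Hc(E)$. Hence $\inv(X)^2\leq\#X\cdot\dim\Hc(E)$. Also $\ev(X)^2\leq\#X$.
\end{proof}

\section{Special Cases}\label{sec:special}

In this section $D=m+1$ and $X=\{(1,p):p\in P\}\subseteq\C^D$. Let
$\sigma_-\leq\sigma_+$ be the extreme singular values of evaluation on $X$, as a
map from $\Hc(\C^D)$ to $\C^N$. By homogenization and \eqref{eq:norm}, the ratio
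$\sigma_+/\sigma_-$ and $\cond V_{m,n}(P)$ differ by a factor of at most
$\sqrt{n!}$.

\subsection{Real Nodes}

\begin{proof}[Proof of Theorem \ref{thm:lower} i)]
The sum of the squared singular values is $\sum_{x\in X}|x|^{2n}$, so this sum is
at least $N\sigma_-^2$. Let $k=\lfloor n/2\rfloor$ and $s(x)=\sum_ix_i^2$. On
real points $s(x)=|x|^2$. Therefore $\sum_{x\in X}|x|^{2n}$ equals $\|s^k\|_X^2$
for even $n$ and $\sum_i\|x_is^k\|_X^2$ for odd $n$. Each of these forms has
squared norm at most $D^k$. In both cases
\[
N\sigma_-^2\leq D^{n-k}\sigma_+^2\,.
\]
Since $N\geq D^n/n!$, the lower bound follows.

Now let $n=2$. We may assume that $D$ is large. Up to a real orthogonal map and
a common scalar factor, the hyperplane $\{1\}\times\R^m$ is the hyperplane
$S(x)=2$, where $S(x)=\sum_ix_i$. On the latter we take the $N$ points
\[
e_i+e_j\quad(i<j)\,,\qquad w_k=\rho e_k+\tau(1,\dots,1)\,,\qquad
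\text{where }\rho=D^{1/4},\ \tau=\frac{2-\rho}{D}\,.
\]
Every quadratic form can be written uniquely as
$Q=\sum_ia_ix_i(2x_i-S)+\sum_{i<j}f_{ij}x_ix_j$. Set $f_{ji}=f_{ij}$. Then
$Q(e_i+e_j)=f_{ij}$ and
\[
Q(w_k)=2\rho(\rho+2\tau-1)a_k+2\tau(\tau-1)\sum_ia_i
+\rho\tau\sum_{j\neq k}f_{kj}+\tau^2\sum_{i<j}f_{ij}\,.
\]
As vectors indexed by $k$, the four terms have Euclidean norms
$(2+o(1))\sqrt D|a|$, $\Oc(D^{1/4})|a|$, $\Oc(|f|)$ and $\Oc(|f|)$. Hence the
norm of the vector of all values is comparable to $\sqrt D|a|+|f|$. The monomial
coefficients of $Q$ are $a_i$ and $f_{ij}-a_i-a_j$, so that
$c\|Q\|\leq\sqrt D|a|+|f|\leq C\sqrt D\|Q\|$. Thus
$\sigma_+/\sigma_-\leq C\sqrt D$.
\end{proof}

\subsection{Nodes on Hyperplanes}

\begin{proof}[Proof of Theorem \ref{thm:lower} ii)]
Multiply all points of $X$ by a common factor so that $\sigma_+=1$, and identify
each node with its point in $X$. Then $|x|\leq1$ on $X$. Testing with $\ell^n$
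gives $\sum_{x\in X}|\ell(x)|^{2n}\leq1$ for every linear form $\ell$ of norm
$1$.

Let $Y\subseteq P$ be $k$-decomposable in an affine subspace $A$ of dimension
$j$. Let $\delta_k(Y)$ be the modulus of
$\det(x^\alpha)_{x\in Y,\,|\alpha|=k}$ in orthonormal coordinates of the linear
span of $\{1\}\times A$. It does not depend on these coordinates, because a
unitary substitution acts unitarily on homogeneous polynomials. If $j=0$ or
$k=0$, then $\delta_k(Y)\leq1$. Otherwise choose as last coordinate a linear form
$\ell$ of norm $1$ that vanishes on $\{1\}\times H$. The matrix becomes block
triangular, and
\[
\delta_k(Y)=\delta_k(Y\cap H)\,\delta_{k-1}(Y\setminus H)
\prod_{x\in Y\setminus H}|\ell(x)|\,.
\]
The product has $N'=N(j,k-1)$ factors. By the inequality of arithmetic and
geometric means it is at most $(N')^{-N'/(2n)}$. Induction now gives
\begin{equation}\label{eq:det}
-2n\log\delta_k(Y)\geq
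\sum_{j\geq j_k\geq\dots\geq j_1\geq0}\ \sum_{l=1}^k\log N(j_l,l-1)\,.
\end{equation}
Indeed, the sequences with $j_k<j$ account for $Y\cap H$, and the $N'$ sequences
with $j_k=j$ account for $Y\setminus H$ and for the product.

For $(j,k)=(m,n)$ there are $N$ sequences. As $N(j,l-1)\geq(j+1)^{l-1}/n!$, each
contributes at least $\binom n2\log(j_1+1)-C$ to \eqref{eq:det}. Each value of
$j_1$ occurs in at most $N(m,n-1)\leq nN/D$ sequences, and
$\sum_{j=0}^m\log\frac D{j+1}\leq D$. Hence the mean of $\log(j_1+1)$ is at least
$\log D-n$. We conclude that
\[
\sigma_-/\sqrt{n!}\leq\delta_n(P)^{1/N}\leq CD^{-(n-1)/4}\,.\qedhere
\]
\end{proof}

\section{Multilinear Systems}\label{sec:multi}

For a shape $\mu$ and $E=\bigoplus_aE_a$, let $\widehat E$ be the direct sum of
$\mu_a$ copies of each $E_a$. Its $n$ summands are indexed by the \emph{slots}
$(a,k)$, $0\leq k<\mu_a$. Rotations of $E$ act on $\widehat E$, in the same way
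on all copies of $E_a$. The diagonal map $\Delta:E\to\widehat E$ places $y_a$ in
every slot $(a,k)$.

\subsection{Rotations and Blocks}

We use the matrix Chernoff bound \cite[Theorem~5.1.1]{Tropp} in the following
form. If $S_t$ are finitely many independent positive semidefinite random
matrices of order $q$ with $\|S_t\|\leq L$, then
\begin{equation}\label{eq:chernoff}
\mathbb E\Big\|\sum_tS_t\Big\|\leq2\Big\|\sum_t\mathbb ES_t\Big\|+L\log q\,.
\end{equation}

\begin{lemma}\label{lem:rot}
For $t=1,\dots,T$ let $E^t$ have scale $d\geq n$, and let $F^t$ be $E^t$ or
$\widehat{E^t}$. Let $X_t$ be a family of at most $(2d)^n$ points in the unit
ball of $F^t$ with $\ev(X_t)\leq B$. For each $t$ let at most $n!$ linear maps
$J_{t,\pi}:F^t\to F$ of norm at most $1$ be given. Then there are rotations
$U_t$ such that the family $X=\bigcup_{t,\pi}J_{t,\pi}U_tX_t$ satisfies
\[
\ev(X)^2\leq C\big(T+B^2\log\dim F\big)\,.
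\]
\end{lemma}

\begin{proof}
For any family $Y$, the number $\ev(Y)^2$ is the norm of
$S(Y)=\sum_{y\in Y}y^{\otimes n}(y^{\otimes n})^*$. Choose the $U_t$
independently according to Haar measure. The operator $\mathbb ES(U_tX_t)$ is
positive semidefinite, has trace at most $(2d)^n$, and commutes with all
rotations. Its eigenspaces are thus invariant under rotations.

The irreducible constituents of $(F^t)^{\otimes n}$ are tensor products of Schur
modules of the spaces $E^t_a$, of degrees $k_a$ with $\sum_ak_a=n$. The
dimension of a Schur module is its number of semistandard tableaux
\cite[Chapter~8]{Fulton}. Counting only tableaux with distinct entries, each
constituent has dimension at least $\prod_a\binom d{k_a}\geq(d/n)^n$. Every
eigenvalue has at least this multiplicity, so
$\|\mathbb ES(U_tX_t)\|\leq(2n)^n$.

Hence $S_t=\sum_\pi S(J_{t,\pi}U_tX_t)$ satisfies $\|S_t\|\leq n!B^2$ and
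$\|\mathbb ES_t\|\leq n!(2n)^n$. Apply \eqref{eq:chernoff} with
$q=(\dim F)^n$.
\end{proof}

The point is that the number $T$ of sub-problems is added to the bound, instead
of multiplying it. The next lemma removes all divisibility conditions on the
dimension. Put $K_0=32(n+1)$.

\begin{lemma}\label{lem:split}
Let $K\geq K_0$ be an integer, let $E$ have scale $D\geq K^2$, and put
$d=\lfloor D/K\rfloor$. Each $E_a$ is a direct sum of at most $2K$ subspaces,
called \emph{blocks}, with dimensions in $[d,2d]$, such that every dimension
that occurs in $E_a$ occurs at least $K/16$ times.
\end{lemma}

\begin{proof}
Let $D_a=\dim E_a$ and $k=\lfloor2D_a/(3d)\rfloor$. Since $d\geq K$, we have
$K\leq D_a/d\leq2K+2$. Thus $K/2\leq k\leq2K$ and $1.5d\leq D_a/k\leq1.6d$. Write
$D_a=ke+t$ with integers $e,t$ and $|t|\leq k/2$. Take $k_\pm$ blocks of
dimension $e\pm1$, where $k_+-k_-=t$ and $\min(k_+,k_-)=\lceil k/8\rceil$. Give
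dimension $e$ to the other $k-k_+-k_-\geq k/4-2\geq k/8$ blocks.
\end{proof}

Denote the blocks of all the $E_a$ by $R_i$. There are at most $2nK$ of them. A
\emph{type} is a vector $\beta=(\beta_i)$ of non-negative integers with
$\sum_{R_i\subseteq E_a}\beta_i=\mu_a$ for every $a$. There are at most
$(2nK)^n$ types. The non-zero entries of $\beta$ form a shape for the space
$E^\beta=\bigoplus_{i\in\supp\beta}R_i$, which has scale $d$. Every
$Q\in\Hc_\mu(E)$ decomposes orthogonally as $Q=\sum_\beta Q_\beta$, where
$Q_\beta$ has degree $\beta_i$ in $R_i$.

\subsection{Word Bases}

\begin{definition}
A \emph{word} is a tuple $w=(w_{a,k})$ of unit vectors $w_{a,k}\in E_a$, one for
each slot. A \emph{word basis} is a set $\Omega$ of words that is invariant under
permutation of the slots by $S_\mu$, and whose tensors $\bigotimes w_{a,k}$ form
an orthonormal basis of $E^{\otimes\mu}$. We regard $w$ as the point
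$n^{-1/2}(w_{a,k})$ of the unit sphere of $\widehat E$. We write $\Omega'$ for a
set obtained from $\Omega$ by deleting one word from each $S_\mu$-orbit.
\end{definition}

For $\mu=(1,\dots,1)$ a word basis is a $\mu$-system with $\inv(\Omega)\leq C$,
by \eqref{eq:tensor}. For general $\mu$, the set $\Omega'$ supplies exactly the
information that is lost by restricting a multilinear form to the diagonal.

\begin{lemma}\label{lem:compl}
We have $\#\Omega'=\dim E^{\otimes\mu}-\dim\Hc_\mu(E)$. Every form $T$ on
$\widehat E$ that is linear in each slot satisfies
\[
\|T\|\leq C\big(\|T\circ\Delta\|+\|T\|_{\Omega'}\big)\,.
\]
\end{lemma}

\begin{proof}
Since $S_\mu$ permutes a basis, the number of orbits is the dimension of the
space of invariants, which is $\dim\Hc_\mu(E)$. View $T$ as a functional
$\varphi$ on $E^{\otimes\mu}$ and let $\bar\varphi$ be its average over $S_\mu$.
By \eqref{eq:tensor}, $\|T\|\leq\|\varphi\|$ and
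$\|\bar\varphi\|\leq C\|T\circ\Delta\|$. If $w$ is the deleted word of an orbit
$O$, then on the corresponding basis tensors
\[
\varphi(w)=\#O\cdot\bar\varphi(w)-\sum_{w'\in O\setminus\{w\}}\varphi(w')\,.
\]
As $\#O\leq n!$, summing squares over the orbits proves the claim.
\end{proof}

\begin{proposition}\label{prop:words}
For every shape and every $E$ of scale $D$ there is a word basis with
$\ev(\Omega)\leq\exp\big(C(\log3D)^{3/4}\big)$.
\end{proposition}

\begin{proof}
Fix $K\geq K_0$, and let $B(D)$ be the best bound that is valid for all shapes
and all spaces of scale $D$. For $D<K^2$, the words in fixed orthonormal bases
give $B(D)^2\leq(2K^2)^n$.

For $D\geq K^2$ apply Lemma~\ref{lem:split}, and choose a word basis
$\Omega_\beta$ for $E^\beta$ for each type $\beta$. An \emph{arrangement} $\pi$
of type $\beta$ assigns to each slot $(a,k)$ a block of $E_a$, using $R_i$
exactly $\beta_i$ times. There are at most $n!$ arrangements of each type. Each
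defines an isometry $J_\pi:\widehat{E^\beta}\to\widehat E$, which places the
copies of $R_i$ in their slots in increasing order. For any rotations $U_\beta$,
the set
\[
\Omega=\bigcup_\beta\ \bigcup_{\pi\text{ of type }\beta}J_\pi U_\beta\Omega_\beta
\]
is a word basis. Its tensors form an orthonormal basis because
$E^{\otimes\mu}=\bigoplus_\pi\bigotimes_{a,k}R_{\pi(a,k)}$. It is invariant
because a permutation of the slots replaces $\pi$ by an arrangement of the same
type and permutes the entries within each $R_i$, which preserves
$U_\beta\Omega_\beta$.

Lemma~\ref{lem:rot} yields $B(D)^2\leq C\big(K^n+B(d)^2\log3D\big)$. Given $D$,
put $\ell=\log3D$ and $K=\max(K_0,\lceil e^{\sqrt\ell}\rceil)$. The scale drops
below $K^2$ after at most $\sqrt\ell$ steps. Hence
$B(D)^2\leq(C\ell)^{\sqrt\ell}(2K^2)^n\leq\exp(C\ell^{3/4})$.
\end{proof}

\section{Decomposition of the General Problem}\label{sec:decomp}

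After splitting into blocks, most types have a shape with more parts than $\mu$
and can be treated by induction. The exceptions are the types that use a single
block of each $E_a$. They have shape $\mu$ again, so a loss of a power of $K$ in
these types would be repeated at every scale and accumulate to a power of $m$.
The following example shows the loss and motivates the remedy.

\begin{example}
Let $Q=\sum_ia_ix_i^2+\sum_{i<j}b_{ij}x_ix_j$ in about $K$ variables. With the
nodes $e_i$ and $e_i+e_j$, an error in $Q(e_i)=a_i$ is passed to every $b_{ij}$
and is thus amplified by about $\sqrt K$. Instead, reserve for $i$ a set $G$ of
about $K$ indices, use the nodes $e_i+\varepsilon e_j$ for $j\in G$, and replace
the node $e_i$ by $e_i+(\#G)^{-1/2}\sum_{j\in G}e_j$. Apart from further terms,
the first nodes measure $a_i+\varepsilon b_{ij}$, and the last one measures
$(\#G)^{-1/2}\sum_jb_{ij}$. Then $a_i$ is obtained as an average of $\#G$
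values, which gains the factor $\sqrt K$. The number of nodes is unchanged. The
construction below is arranged so that the further terms can be absorbed.
\end{example}

\begin{theorem}\label{thm:step}
Let $\mu$ have $r<n$ parts, let $K\geq K_0$, let $E$ have scale $D\geq K^2$, and
put $d=\lfloor D/K\rfloor$. Suppose that $M\geq2$ and that in all spaces of scale
$d$ there exist:
\begin{enumerate}
\item[i)] systems with $\ev,\inv\leq M$, for every shape with more than $r$ parts;
\item[ii)] word bases of shape $\mu$ with $\ev\leq M$;
\item[iii)] $\mu$-systems with $\inv\leq A$ and $\ev\leq B$.
\end{enumerate}
Then $E$ has a $\mu$-system $X$ with
\[
\inv(X)\leq M^C\big(A+K^{n/2}\big)\,,\qquad
\ev(X)^2\leq C\big(K^n+(B^2+M^2)\log3D\big)\,.
\]
\end{theorem}

\begin{proof}
Put $h=n-r\geq1$ and $\lambda=2\cdot4^nM^2$. A number $\varepsilon\in(0,1]$ will
be chosen in Step 4. No constant depends on it.

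\medskip\noindent\emph{Step 1: Reserving types.}
Split $E$ by Lemma~\ref{lem:split}. The blocks of one $E_a$ that have the same
dimension form a \emph{class}. Divide each class as evenly as possible into $n+1$
\emph{colors}, indexed by $\Z/(n+1)\Z$. Each color has between $K/K_0$ and $2K$
blocks. Let $G_k(i)$ be the color that lies $k$ steps after the color of $i$ in
its class. Number the blocks within each color by $\nu=0,1,\dots$ and put
\[
\omega_{ij}=\exp\big(2\pi\sqrt{-1}\,\nu(i)\nu(j)/\#G_k(i)\big)\,,\qquad
j\in G_k(i)\,.
\]

A type is \emph{pure} if its support has $r$ elements. We identify it with the
tuple $\bi=(i_1,\dots,i_r)$ of its blocks, $R_{i_a}\subseteq E_a$. Put
\[
\Jc(\bi)=\prod_{a=1}^r\prod_{k=1}^{\mu_a-1}G_k(i_a)\,,\qquad\text{so that}\quad
cK^h\leq\#\Jc(\bi)\leq CK^h\,.
\]
For $\bj=(j_{a,k})\in\Jc(\bi)$ let $[\bi,\bj]$ be the type with entry $1$ at each
of the $n$ blocks $i_a$, $j_{a,k}$. We call these types \emph{reserved}. In
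$E_a$, the type $[\bi,\bj]$ occupies a cyclic interval of $\mu_a\leq n$ colors,
with one block in each. Such an interval determines its first color. Hence
different pairs $(\bi,\bj)$ give different types. Types that are neither pure nor
reserved are \emph{ordinary}.

\medskip\noindent\emph{Step 2: The nodes.}
Fix isometries $\iota_i:\C^{\dim R_i}\to R_i$, and use them to identify $E^\bi$
with $\bigoplus_a\C^{\dim R_{i_a}}$. For $R_i\subseteq E_a$ put
\[
g_{i,0}=\iota_i\,,\qquad
g_{i,k}=\frac1{\sqrt{\#G_k(i)}}\sum_{j\in G_k(i)}\omega_{ij}\iota_j
\quad(1\leq k<\mu_a)\,,\qquad
\Gamma_i=\sum_{k=0}^{\mu_a-1}g_{i,k}\,.
\]
Define $W_{\bi\bj}:\widehat{E^\bi}\to E$ and $J_{\bi\bj},J_\bi:E^\bi\to E$ by
\begin{align*}
W_{\bi\bj}w&=\sum_a\Big(\iota_{i_a}w_{a,0}
+\sum_{k=1}^{\mu_a-1}\omega_{i_aj_{a,k}}\iota_{j_{a,k}}w_{a,k}\Big)\,,\\
J_{\bi\bj}y&=\sum_a\Big(\iota_{i_a}
+\varepsilon\sum_{k=1}^{\mu_a-1}\omega_{i_aj_{a,k}}\iota_{j_{a,k}}\Big)y_a\,,
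\qquad J_\bi y=\sum_a\Gamma_{i_a}y_a\,.
\end{align*}
The first map is an isometry. The other two have norm at most $\sqrt n$ and send
the $a$-th summand into $E_a$. Finally, let $\Lambda_\beta:E^\beta\to E$ multiply
$R_i$ by $\lambda^{\beta_i-n}$. The family $X$ consists of:
\begin{enumerate}
\item[a)] $\Lambda_\beta X_\beta$ for each ordinary type $\beta$, where $X_\beta$
is a system in $E^\beta$ as in i);
\item[b)] $W_{\bi\bj}\Omega_{\bi\bj}'$ and $n^{-1/2}J_{\bi\bj}X_{\bi\bj}$ for each
reserved type, where $\Omega_{\bi\bj}$ and $X_{\bi\bj}$ are chosen for $E^\bi$ as
in ii) and iii);
\item[c)] $n^{-1/2}J_\bi X_\bi$ for each pure type, where $X_\bi$ is a system in
$E^\bi$ as in iii).
\end{enumerate}
Each type contributes as many nodes as there are monomials of that type; for b)
this is Lemma~\ref{lem:compl}. Thus $\#X=\dim\Hc_\mu(E)$, and $X$ lies in the unit
ball. There are at most $CK^n$ constituent families. Rotating them as in
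Lemma~\ref{lem:rot} gives the bound for $\ev(X)$ and preserves i)--iii).

It remains to bound $\inv(X)$. Let $Q\in\Hc_\mu(E)$ and $\delta=\|Q\|_X$. Put
\[
u_s^2=K^{n-s}\sum_{\substack{\beta\text{ not reserved}\\ \#\supp\beta=s}}
\|Q_\beta\|^2\,,\qquad u^2=\sum_{s=r}^nu_s^2\,,\qquad
\rho^2=\sum_{\bi,\bj}\|Q\circ J_{\bi\bj}\|^2+\sum_\bi\|Q\circ J_\bi\|^2\,.
\]
The forms occurring in $\rho$ have shape $\mu$. Therefore iii) gives
\begin{equation}\label{eq:rho}
\rho\leq n^{n/2}A\delta\,.
\end{equation}

\noindent\emph{Step 3: Ordinary types.}
We claim that
\begin{equation}\label{eq:ord}
u\leq M^C\big(u_r+K^{n/2}\delta\big)\,.
\end{equation}
Let $S$ be the support of an ordinary type. All types with support $S$ are
ordinary, since for $\#S=n$ there is only one. No type with smaller support is
reserved. Let $\delta_S$ be the norm of the values of $Q$ on the families a) with
support $S$. If $\supp\beta=S$, then
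\[
\lambda^{n^2}Q(\Lambda_\beta x)
=\sum_{\supp\gamma\subseteq S}\lambda^{\langle\beta,\gamma\rangle}Q_\gamma(x)\,.
\]
Put $z_\gamma=\lambda^{\langle\gamma,\gamma\rangle/2}\|Q_\gamma\|$. Isolate the
term $\gamma=\beta$ and use $\inv(X_\beta),\ev(X_\beta)\leq M$ to obtain
\[
z_\beta\leq M\lambda^{n^2}\delta_S
+M^2\sum_{\substack{\supp\gamma\subseteq S\\ \gamma\neq\beta}}
\lambda^{-\langle\beta-\gamma,\beta-\gamma\rangle/2}z_\gamma
\leq M\lambda^{n^2}\delta_S+\tfrac12\max_{\supp\gamma\subseteq S}z_\gamma\,.
\]
Here we used that the sum has at most $4^n$ terms and that
$\langle\beta-\gamma,\beta-\gamma\rangle\geq2$. Taking the maximum over $\beta$
with support $S$ and absorbing it on the left gives
\[
\sum_{\supp\beta=S}\|Q_\beta\|^2\leq
M^C\Big(\delta_S^2+\sum_{\supp\gamma\subsetneq S}\|Q_\gamma\|^2\Big)\,.
\]
Multiply by $K^{n-s}$ and sum over all such $S$ with $\#S=s>r$. A support with
$s'$ elements lies in at most $(2nK)^{s-s'}$ of them. Hence
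$u_s^2\leq M^C\big(K^n\delta^2+\sum_{s'<s}u_{s'}^2\big)$, and \eqref{eq:ord}
follows by induction on $s$.

\medskip\noindent\emph{Step 4: Pure types.}
The form $T_{\bi\bj}=Q_{[\bi,\bj]}\circ W_{\bi\bj}$ is linear in each slot and
has the same norm as $Q_{[\bi,\bj]}$. Put $t_{\bi\bj}=T_{\bi\bj}\circ\Delta$. Let
$Q^<_{\bi\bj}$ be the sum of all $Q_\gamma$ with
$\supp\gamma\subsetneq\supp[\bi,\bj]$. Since the reserved types are distinct, the
count used in Step 3 gives
\begin{equation}\label{eq:less}
\sum_{\bi,\bj}\|Q^<_{\bi\bj}\|^2\leq Cu^2\,.
\end{equation}
Every component of $Q^<_{\bi\bj}$ other than $Q_\bi$ has positive degree in one
of the blocks $j_{a,k}$. Under $J_{\bi\bj}$ it acquires at least one factor
$\varepsilon$. Thus
\begin{equation}\label{eq:first}
Q\circ J_{\bi\bj}=Q_\bi+\varepsilon^ht_{\bi\bj}+e_{\bi\bj}\,,\qquad
\sum_{\bi,\bj}\|e_{\bi\bj}\|^2\leq C\varepsilon^2u^2\,.
\end{equation}

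Next consider $J_\bi$. In $E_a$ it involves only the block $i_a$ and the blocks
of the following $\mu_a-1$ colors. A reserved type supported on these blocks must
occupy this same interval of colors, and its block of the first color must be
$i_a$. It is therefore of the form $[\bi,\bj]$. If $Q^\circ$ is the sum of all
components of $Q$ that are not reserved, it follows that
\begin{equation}\label{eq:second}
Q\circ J_\bi=\frac1{\sqrt{\#\Jc(\bi)}}\sum_{\bj\in\Jc(\bi)}t_{\bi\bj}
+Q^\circ\circ J_\bi\,.
\end{equation}
We claim that
\begin{equation}\label{eq:bessel}
\sum_\bi\|Q^\circ\circ J_\bi\|^2\leq C\|Q^\circ\|^2\leq Cu^2\,.
\end{equation}
Fix $a$, a number $1\leq k<\mu_a$ and a color $G$ in $E_a$. The blocks $i$ with
$G_k(i)=G$ form a color with at most $2\#G$ elements. Hence the vectors
$(\#G)^{-1/2}(\omega_{ij})_{j\in G}$ belong to the orthonormal Fourier basis of
$\C^G$, and each occurs at most twice. With $i$ running over the blocks of $E_a$,
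we get $\|\sum_ig_{i,k}g_{i,k}^*\|\leq2$, which also holds for $k=0$. By the
Cauchy--Schwarz inequality, $\|\sum_i\Gamma_i\Gamma_i^*\|\leq2n^2$. Since
$\|\Gamma_i\|^2\leq n$, in the positive semidefinite order
\[
\sum_i(\Gamma_i\Gamma_i^*)^{\otimes\mu_a}
\leq n^{\mu_a-1}\Big(\sum_i\Gamma_i\Gamma_i^*\Big)\otimes\mathrm{Id}
\leq C\,\mathrm{Id}\,.
\]
Taking the tensor product over $a$, the maps
$\Theta_\bi=\bigotimes_a\Gamma_{i_a}^{\otimes\mu_a}$ satisfy
$\|\sum_\bi\Theta_\bi\Theta_\bi^*\|\leq C$. Let $\varphi$ represent $Q^\circ$ as
in \eqref{eq:tensor}. Then $\varphi\circ\Theta_\bi$ represents
$Q^\circ\circ J_\bi$, and
$\sum_\bi\|\varphi\circ\Theta_\bi\|^2\leq C\|\varphi\|^2$. This proves
\eqref{eq:bessel}.

Now sum \eqref{eq:first} over $\bj$ and eliminate $\sum_\bj t_{\bi\bj}$ by
\eqref{eq:second}:
\[
\sqrt{\#\Jc(\bi)}\;Q_\bi
=\frac1{\sqrt{\#\Jc(\bi)}}\sum_{\bj\in\Jc(\bi)}
\big(Q\circ J_{\bi\bj}-e_{\bi\bj}\big)
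-\varepsilon^h\big(Q\circ J_\bi-Q^\circ\circ J_\bi\big)\,.
\]
Apply the Cauchy--Schwarz inequality to the sum over $\bj$, and add the squared
norms over $\bi$. As $\#\Jc(\bi)\geq cK^{n-r}$ and $h\geq1$, this yields
\[
u_r\leq C(\rho+\varepsilon u)\,.
\]
Insert this into \eqref{eq:ord}. If $\varepsilon=M^{-C_1}$ with $C_1$ large
enough in terms of $n$, the term containing $\varepsilon u$ is at most $u/2$.
Therefore
\begin{equation}\label{eq:u}
u\leq M^C\big(\rho+K^{n/2}\delta\big)\,.
\end{equation}

\noindent\emph{Step 5: Reserved types.}
We have $\sum_{\bi,\bj}\|Q_\bi\|^2\leq Cu_r^2$, so \eqref{eq:first} gives
$\sum\|t_{\bi\bj}\|^2\leq C\varepsilon^{-2h}(\rho^2+u^2)$. Moreover,
$T_{\bi\bj}=Q\circ W_{\bi\bj}-Q^<_{\bi\bj}\circ W_{\bi\bj}$. By ii) and
\eqref{eq:less},
\[
\sum_{\bi,\bj}\|T_{\bi\bj}\|_{\Omega'_{\bi\bj}}^2\leq2\delta^2+CM^2u^2\,.
\]
Lemma~\ref{lem:compl} now shows that
\[
\|Q\|^2\leq u^2+\sum_{\bi,\bj}\|T_{\bi\bj}\|^2
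\leq M^C\big(\rho^2+u^2+\delta^2\big)\,.
\]
With \eqref{eq:rho} and \eqref{eq:u} we obtain
$\|Q\|\leq M^C(A+K^{n/2})\delta$.
\end{proof}

In Theorem~\ref{thm:step} neither $A$ nor $B$ is multiplied by a power of $K$.
We can therefore take $K$ large and use only few steps.

\begin{theorem}\label{thm:systems}
Let $\mu$ have $r$ parts and put $\theta_r=1-2^{-(n-r+2)}$. Every $E$ of scale
$D$ has a $\mu$-system with
$\ev(X),\inv(X)\leq\exp\big(C(\log3D)^{\theta_r}\big)$.
\end{theorem}

\begin{proof}
We use downward induction on $r$. For $r=n$ we have $\theta_n=3/4$, and the claim
follows from Proposition~\ref{prop:words}. Let $r<n$ and $\ell=\log3D$. By
induction and Proposition~\ref{prop:words}, assumptions i) and ii) of
Theorem~\ref{thm:step} hold at all scales up to $D$ with
$M=\exp(C\ell^{\theta_{r+1}})\geq2$. Put
$K=\max\big(K_0,\lceil\exp(\ell^{\theta_r})\rceil\big)$. After
$L\leq\ell^{1-\theta_r}$ applications of $D\mapsto\lfloor D/K\rfloor$, the scale
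is below $K^2$. There Lemma~\ref{lem:fekete} provides $\mu$-systems with
$\ev,\inv\leq K^C$. Applying Theorem~\ref{thm:step} $L$ times gives
\[
\inv(X)\leq(2M^C)^LK^C\,,\qquad\ev(X)^2\leq(C\ell)^LK^CM^2\,.
\]
The logarithms of both bounds are at most
$C\big(\ell^{1-\theta_r+\theta_{r+1}}+\ell^{\theta_r}\big)$. Since
$1+\theta_{r+1}=2\theta_r$, the claim follows.
\end{proof}

It remains to return from forms to the matrix $V_{m,n}(P)$. The following
statement contains Theorem~\ref{thm:main} and also locates the singular values.

\begin{theorem}[Main Result]\label{thm:precise}
For every $m\geq2$ there is a set $P$ of $N=N(m,n)$ nodes in the closed unit
polydisc of $\C^m$ such that, with
$\kappa=\exp\big(C(\log m)^{1-2^{-n-1}}\big)$:
\begin{enumerate}
\item[i)] $\cond V_{m,n}(P)\leq\kappa$;
\item[ii)] every polynomial $f=\sum_{|\alpha|\leq n}f_\alpha z^\alpha$ satisfies
\[
\kappa^{-2}\sum_\alpha|f_\alpha|^2\leq\frac1N\sum_{p\in P}|f(p)|^2
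\leq\kappa^2\sum_\alpha|f_\alpha|^2\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=m+1$, and denote the coordinates of $\C^D$ by $x_0,\dots,x_m$.
Theorem~\ref{thm:systems} with $\mu=(n)$ gives a system $X$ of $N$ points with
$\ev(X),\inv(X)\leq M=\exp\big(C(\log3D)^{\theta_1}\big)$, where $M\geq2$.

For $|x|\leq1$, $0<t<1$ and a Haar distributed unitary $U$, the probability that
$|(Ux)_i|^2>t$ is at most $(1-t)^m\leq e^{-tm}$. By a union bound we may rotate
$X$ so that all coordinates of all its points have modulus at most
$\tau=\sqrt{\log(2ND)/m}$.

Next we move the points away from the hyperplane $x_0=0$. Let
$\eta=2^{-n-1}M^{-3}D^{-1/2}\leq\tau$. Put $x'=x+\eta\zeta_xe_0$, where
$|\zeta_x|=1$ and $x_0=\zeta_x|x_0|$. Then $\eta\leq|x_0'|\leq2\tau$, and every
form $Q$ satisfies
\begin{equation}\label{eq:shift}
Q(x')=\sum_{k=0}^n\binom nk(\eta\zeta_x)^kQ_k(x)\,,\qquad
Q_k(x)=\widetilde Q\big(e_0^{\otimes k}\otimes x^{\otimes(n-k)}\big)\,.
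\end{equation}
The Lagrange form of $x\in X$ has norm at most $M$ and value $1$ at $x$. Hence
$|x|^k\geq|x|^n\geq1/M$. Each form $x_{i_1}\cdots x_{i_k}Q_k$ has norm at most
$\|Q\|$, so
\[
\|Q_k\|_X^2\leq M^2\sum_{x\in X}|x|^{2k}|Q_k(x)|^2
=M^2\sum_{i_1,\dots,i_k}\|x_{i_1}\cdots x_{i_k}Q_k\|_X^2
\leq M^4D^k\|Q\|^2\,.
\]
The terms with $k\geq1$ in \eqref{eq:shift} thus have total norm at most
$2^n\eta\sqrt DM^2\|Q\|=\|Q\|/(2M)$. For $X'=\{x':x\in X\}$ we obtain
\[
(2M)^{-1}\|Q\|\leq\|Q\|_{X'}\leq2M\|Q\|\,.
\]

Let $\xi=\eta/\tau\leq1$, and let $P$ consist of the points
$p=\xi(x_1',\dots,x_m')/x_0'$. They lie in the closed unit polydisc. For a
polynomial $f$ with coefficient norm $|f|$, the form
$Q(x)=x_0^nf(\xi x_1/x_0,\dots,\xi x_m/x_0)$ satisfies
\[
\xi^n|f|/\sqrt{n!}\leq\|Q\|\leq|f|\,,\qquad f(p)=Q(x')/(x_0')^n\,.
\]
Therefore $\cond V_{m,n}(P)\leq CM^2\xi^{-2n}\leq(M\log3D)^C$, which proves i).
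In particular, the nodes are distinct. The constant polynomial shows that
$\sqrt N$ lies between the extreme singular values of $V_{m,n}(P)$, and ii)
follows.
\end{proof}

\section{Algorithm}\label{sec:alg}

The construction defines a tree of sub-problems. At each inner vertex, the
family is a union of linear images of the families at its children. The tree does
not depend on the data, and it allows the PIP to be solved without forming the
Vandermonde matrix.

\begin{proposition}
Let the tree of the nodes in Theorem~\ref{thm:precise} be given, with its linear
maps, its leaf families and the numbers $x_0$. For $0<\delta<1/2$, the
coefficients of the interpolant can be computed with relative Euclidean error
$\delta$ in $(mN)^{1+o(1)}\log(1/\delta)$ exact arithmetic operations.
\end{proposition}

\begin{proof}
To evaluate a homogeneous polynomial of degree at most $n$ on the family at a
vertex, compose its tensor with each linear map and recurse. At a leaf evaluate
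directly. Values at deleted words are discarded.

An inner vertex $v$ of scale $D_v$ has at most $CK^n$ children, each of scale at
most $D_v/K$. Hence the sum of $D_v^n$ over the vertices at depth $l$ is at most
$C^l(m+1)^n$. Along any path there are at most $n$ phases: one for each number
$r<n$ of parts, and one for word bases. Each has at most $\sqrt{\log3(m+1)}$
steps, and every value of $K$ is $m^{o(1)}$. A composition consists of at most
$n$ products of a tensor with a matrix and costs $\Oc(D_v^{n+1})$. A leaf costs
at most $K^C$. The total is $m^{n+1+o(1)}$.

By \eqref{eq:shift}, multiplication by $V=V_{m,n}(P)$ reduces to $n+1$ such
evaluations and diagonal scalings. Applying the adjoint steps in reverse order
gives multiplication by $V^*$ at the same cost. The conjugate gradient method for
the normal equations needs $\Oc\big(\kappa\log(2\kappa/\delta)\big)$ iterations.
Since $\kappa=m^{o(1)}$ and $N\geq m^n/n!$, the claim follows.
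\end{proof}

The cost of constructing the tree is not included. For comparison, a list of the
nodes already consists of $mN$ numbers.

\section{Discussion and Conclusions}\label{sec:conc}

\subsection{Summary}
For fixed degree $n\geq2$, growth of the condition number by a power of $m$, as
observed in \cite{HCHS}, is unavoidable for real nodes and for nodes built
recursively on hyperplanes. It can be avoided when both restrictions are dropped.
Theorem~\ref{thm:systems} also says that the symmetric tensors of order $n$ over
$\C^m$ have a basis of pure powers $x^{\otimes n}$ with condition number
$m^{o(1)}$.

Several ingredients are known. Splitting an interpolation problem along a tree is
the method of \cite{HCHS} and its predecessors. Assembling stable bases from
triangular pieces is familiar from the work of Kozma and Nitzan \cite{KN}. The
word bases resemble the product bases produced by adaptive local measurements in
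quantum information theory, see \cite{Bennett}. Lemma~\ref{lem:rot} is a direct
application of \eqref{eq:chernoff}. The step that we believe to be new is the
reservation of types in Theorem~\ref{thm:step}, which recovers the pure
components by averaging without adding a node.

\subsection{Remaining Problems}
We have not determined the optimal exponent for real nodes when $n\geq3$, nor for
decomposable nodes. For real nodes the present proof fails at
Lemma~\ref{lem:rot}, since the orthogonal group fixes $\sum_ix_i^2$ and hence has
small invariant subspaces. It is also open whether complex nodes allow a
condition number bounded independently of $m$, and whether the nodes of
Theorem~\ref{thm:main} can be placed on the torus. Finally, our nodes come from a
probabilistic argument, and the constants grow quickly with $n$. The result is
asymptotic, and we make no claim about the dimensions tested in \cite{HCHS}.

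\end{document}
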